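# Empirical Bayes Estimation under Infinitely Divisible Errors: Dimension-Free Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=X+\epsilon$ in $\mathbb R^d$, where the law of $X$ is unknown and arbitrary, and the independent error $\epsilon$ has a known infinitely divisible law. We construct an iterative procedure which turns any estimate of the law of $Y$ into an empirical Bayes rule for a linear functional of $X$. Suppose that the same functional of $\epsilon$ has finite variance $\sigma^2$ and that the squared Hellinger error of the estimate is at most $\delta\le e^{-3}$. Then the regret is at most an absolute constant times $\sigma^2\delta\ln^3(1/\delta)$, plus an explicit tail term. The third power of the logarithm cannot be lowered uniformly in the error law, even on the real line. We determine the exact order of the minimax regret for the least favourable family of $M$ priors, both in the worst case over infinitely divisible errors with a bounded exponential moment and for each such error with a power tail of index above two. Without any moment assumption, the posterior characteristic function is recovered with a subpolynomial loss at all frequencies where the characteristic function of the error is subpolynomially small. Divisibility of any fixed finite order does not suffice for a regret bound of this kind.

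**Keywords:** contaminated observations, empirical Bayes, Hellinger distance, infinite divisibility, minimax regret.

**AMS Subject Classification:** Primary 62C12; Secondary 62G07, 60E07.

## 1 Introduction

Recovering a density from contaminated data is slow. The optimal rates deteriorate with the smoothness of the error and are logarithmic for normal errors, see [4], [9]. Hesse and Meister [10] attain the optimal rates by applying a sequence of additive corrections to an ordinary kernel estimator. One of their motives is the empirical Bayes problem of [18], in which the estimated density serves as a prior. They also single out *divisible* errors, the sums of two iid. terms, as a convenient case. We ask whether the empirical Bayes problem itself can be solved by correcting an ordinary estimator, at almost no loss of accuracy. The answer turns out to be tied to divisibility.

Suppose that we observe iid. random vectors

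$$Y_j=X_j+\epsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$

in $\mathbb R^d$. The $X_j$ have an unknown law $F$, the prior. The errors are independent of them and have a known law $g$ with characteristic function $\Psi_g$. Neither law needs a density. We write $P_F=F*g$, and $\|\cdot\|_F$ for the norm of $L_2(P_F)$.

For a further observation $Y=X+\epsilon$ we wish to estimate $\ell(X)=\langle v,X\rangle$, for instance one coordinate of $X$. Except in Section 4 we assume

$$E\,\ell(\epsilon)=0,\qquad 0<\sigma^2:=E\,\ell(\epsilon)^2<\infty .$$

Under squared error loss the Bayes rule is $\ell(y)-r_F(y)$, where $r_F(y)=E_F[\ell(\epsilon)\mid Y=y]$. The excess risk, or regret, of a rule $\ell(y)-r(y)$ is

$$\mathrm{Reg}_F(r)=\|r-r_F\|_F^2 .$$

Bounds for the whole vector $X$ follow by summing over coordinates. The accuracy of an ordinary estimate $Q$ of $P_F$ is measured by $H^2(P_F,Q)=\int(\sqrt{dP_F}-\sqrt{dQ})^2$.

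For normal errors, [11] bounds the regret of a regularized Bayes rule with a wrong prior by $H^2\ln^3(1/H)$. This inequality underlies much of the current theory. A multivariate version is in [19], and minimax lower bounds are in [16]. Recently, [6] lowered the logarithmic factor for light-tailed priors by polynomial approximation, and [5] treated approximately normal errors. For Poisson mixtures, [21] proves a related bound and shows that inserting a Hellinger-optimal estimate which is not a mixture into Robbins' formula can lose a power of $n$. Rates for particular location models are studied in [15]. Formulas for $r_F$ in terms of $P_F$ under non-normal errors are given in [17] and [22], and a Stein identity for infinitely divisible laws in [1]. These formulas do not by themselves control the regret.

We treat all infinitely divisible errors. They include the normal, double-exponential, logistic, gamma, Student, stable and compound Poisson laws. In Section 2 we show that for $\delta\le e^{-3}$, a number of corrections of order $\ln(1/\delta)$ turns any $Q$ with $H^2(P_F,Q)\le\delta$ into a rule $r_Q$ with

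$$\mathrm{Reg}_F(r_Q)\le C\big\{\sigma^2\delta\ln^3(1/\delta)+\tau(\delta)\big\},\qquad 
\tau(\delta):=\inf_{T>0}\big\{\delta T^2+E(|\ell(\epsilon)|-T)_+^2\big\}. \tag{1.2}$$

The constant $C$ depends on none of $d$, $g$, $F$ and $Q$, and $Q$ need not be a mixture. For normal errors the cube is not the best possible power, and we do not improve on the logarithms of [6]. Over the infinitely divisible laws, however, both terms in (1.2) are needed, as Section 3 shows. Section 4 removes all moment assumptions and treats the posterior characteristic function. Section 5 shows that no bound like (1.2) follows from divisibility of finite order; we do not claim that infinite divisibility is necessary for an individual law. Section 6 gives two examples.

The procedure rests on the fact that certain exponential tiltings of the error can be produced by *adding* independent noise. Adding noise never increases the Hellinger distance, and the posterior mean is a derivative with respect to the tilting parameter. The effect of tilting on a Lévy measure is classical ([20], Section 33), and the idea of adding noise and then extrapolating is due to [7]. Like [6] we use polynomial approximation, but in the tilting parameter and not in the observation.

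Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $\|\mu\|$ is the total variation norm. We use the following standard facts, see [23]: $H^2$ is jointly convex, does not increase under Markov kernels, and satisfies

$$H^2(P,Q)\le\|P-Q\|\le 2H(P,Q),\qquad \|P^n\wedge Q^n\|\ge\tfrac12\big(1-H^2(P,Q)/2\big)^{2n}. \tag{1.3}$$

## 2 Iterative correction for square integrable errors

In Sections 2 to 4 the law $g$ is infinitely divisible. By the Lévy–Itô representation [20] we may write

$$\epsilon=x_0+Z+\int_{|x|\le1}x\,\tilde\Pi(dx)+\int_{|x|>1}x\,\Pi(dx). \tag{2.1}$$

Here $Z\sim N(0,\Sigma)$, $\Pi$ is an independent Poisson process whose intensity is the Lévy measure $\nu$, and $\tilde\Pi=\Pi-\nu$. For $\nu$-integrable $u\ge0$, Mecke's formula ([13], Chapter 4) gives

$$E_F\Big[\int u\,d\Pi\,;\,Y\in\cdot\Big]=(u\nu)*P_F. \tag{2.2}$$

All our corrections are made with one operator. Let $\mu$ be a positive measure of mass at most one, and let $Q$ be a probability measure. If $q$ and $q'$ are densities of $Q$ and $\mu*Q$ with respect to a common measure, we set

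$$S_\mu Q:=\min\{1,\,q'/q\}.$$

Any measurable version with values in $[0,1]$ may be used.

**Proposition 1** *For all probability measures $P$ and $Q$,*

$$\|S_\mu P-S_\mu Q\|_{L_2(P)}\le 6H(P,Q).$$

**Proof.** Let $p,p',q,q'$ be densities of $P,\mu*P,Q,\mu*Q$, and put $a=S_\mu P$, $b=S_\mu Q$. Then $\sqrt{pa}=\min(\sqrt p,\sqrt{p'})$ and $\sqrt{qb}=\min(\sqrt q,\sqrt{q'})$, also where $p$ or $q$ vanishes. Therefore

$$\sqrt p\,|a-b|\le2\sqrt p\,|\sqrt a-\sqrt b|\le 2|\sqrt{pa}-\sqrt{qb}|+2|\sqrt p-\sqrt q|\le4|\sqrt p-\sqrt q|+2|\sqrt{p'}-\sqrt{q'}|.$$

Now take $L_2$-norms and use $H(\mu*P,\mu*Q)\le H(P,Q)$. ■

Next we choose the measures $\mu$. Fix an integer $L\ge3$ and put $k=8L$. Let $w\in\mathbb R^d$, and let $u_1,u_2:\mathbb R^d\to[0,B]$ be measurable with $u_1u_2=0$ and

$$16\,e^{4B}\Big(\langle w,\Sigma w\rangle+\int(u_1^2+u_2^2)\,d\nu\Big)\le L. \tag{2.3}$$

For $z\in\mathbb C^2$ define

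$$\xi_1=\langle w,Z\rangle+\int u_1\,d\tilde\Pi,\qquad \xi_2=\int u_2\,d\tilde\Pi,\qquad \xi(z)=z_1(\xi_1-L)+z_2(\xi_2-L),$$

$$V(z)=E_F[e^{\xi(z)}\mid Y],\qquad V_k(z)=\sum_{j=0}^k\frac1{j!}E_F[\xi(z)^j\mid Y].$$

For $z\in[0,1]^2$ let $\mu_z$ be the measure with Fourier transform

$$t\mapsto Ee^{\xi(z)}\cdot\exp\Big\{iz_1\langle t,\Sigma w\rangle+\int(e^{i\langle t,x\rangle}-1)\big(e^{z_1u_1(x)+z_2u_2(x)}-1\big)\nu(dx)\Big\}. \tag{2.4}$$

The measure $(e^{z_1u_1+z_2u_2}-1)\nu$ is positive, and it integrates $\min(1,|x|)$ by the Cauchy–Schwarz inequality. Hence $\mu_z$ is a positive multiple of an infinitely divisible law. It does not depend on $F$.

**Proposition 2** *Under (2.3), the following hold for every prior $F$ and every probability measure $Q$.*

a. *For $z\in[0,1]^2$, the mass of $\mu_z$ is at most one and $V(z)=d(\mu_z*P_F)/dP_F$.*

b. *For $|z_1|,|z_2|\le1$, we have $\|V(z)-V_k(z)\|_F\le e^{-L}$.*

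c. *For $z\in[0,1]^2$, we have $\|S_{\mu_z}Q-V_k(z)\|_F\le 6H(P_F,Q)+2e^{-L/2}$.*

**Proof.** Put $\eta=|\xi_1|+|\xi_2|$. The exponential formula for Poisson integrals, the inequality $e^y-1-y\le y^2e^{|y|}/2$ and (2.3) give $Ee^{4(\pm\xi_1\pm\xi_2)}\le e^{L/2}$ for all four choices of signs. Thus

$$Ee^{4\eta}\le4e^{L/2}\le e^L. \tag{2.5}$$

a. With $s=\max(z_1,z_2)$ we have $\xi(z)\le s(\eta-L)$. So $Ee^{\xi(z)}\le1$ by (2.5) and Jensen's inequality.

Let $u=z_1u_1+z_2u_2$. We apply the exponential formula together with the identity

$$e^{u+iy}-1=(e^u-1)+(e^{iy}-1)+(e^u-1)(e^{iy}-1),\qquad y=\langle t,x\rangle .$$

It shows that $Ee^{\xi(z)+i\langle t,\epsilon\rangle}$ is the product of $\Psi_g(t)$ and (2.4), the normal part contributing the cross term $iz_1\langle t,\Sigma w\rangle$. Hence $E[e^{\xi(z)};\epsilon\in\cdot]=\mu_z*g$. Convolution with $F$ yields $E_F[e^{\xi(z)};Y\in\cdot]=\mu_z*P_F$.

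b. We have $|\xi(z)|\le\eta+2L$, and $\sum_{j>k}y^j/j!\le2^{-k}e^{2y}$ for $y\ge0$. By (2.5), the norm in question is at most $2^{-8L}e^{9L/2}\le e^{-L}$.

c. By part a and Jensen's inequality,

$$0\le V(z)-S_{\mu_z}P_F=(V(z)-1)_+\le E_F[(e^{\xi(z)}-1)_+\mid Y].$$

If $\xi(z)>0$, then $\xi_1$ or $\xi_2$ exceeds $L$, and so $\xi(z)\le(\xi_1-L)_++(\xi_2-L)_+\le\eta-L$. The norm of the right side is therefore at most $e^{-L}(Ee^{2\eta})^{1/2}\le e^{-L/2}$. Combine this with part b and Proposition 1. ■

So any estimate $Q$ gives approximate values of the polynomial $V_k$ on $[0,1]^2$. To make use of them we interpolate. Let $\omega_0,\dots,\omega_k$ be the Lagrange polynomials for the Chebyshev nodes $\lambda_j=\sin^2(j\pi/2k)$, $0\le j\le k$. The Chebyshev polynomials $\mathcal T_m$ satisfy

$$\mathcal T_m(1+2s^2)\le \mathcal T_m(\cosh 2s)\le e^{2ms},\qquad s\ge0. \tag{2.6}$$

The next lemma is classical.

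**Lemma 1** *We have $\sum_j|\omega_j'(0)|=2k^2$, and $\sum_j|\omega_j(z)|\le e^{2k\sqrt{|z|}}$ for all $z\in\mathbb C$.*

**Proof.** By the product formula for $\omega_j$, the function $(-1)^j\omega_j(-s)$ is a polynomial in $s$ with nonnegative coefficients. Since $\mathcal T_k(1-2\lambda_j)=(-1)^j$, these polynomials add up to $\mathcal T_k(1+2s)$. Differentiation at $s=0$ gives the first claim. Taking $s=|z|$ and using (2.6) gives the second. ■

We can now define the procedure. Under our moment assumption, $\ell(\epsilon)=\ell(Z)+\int\ell\,d\tilde\Pi$ and $\sigma^2=\langle v,\Sigma v\rangle+\int\ell^2d\nu$. Choose

$$\Lambda=\frac{\sqrt L}{8\sigma},\qquad w=\Lambda v,\qquad u_1=\Lambda|\ell|\,1_{\{0<\Lambda\ell\le1/4\}},\qquad u_2=\Lambda|\ell|\,1_{\{0<-\Lambda\ell\le1/4\}}.$$

Then (2.3) holds with $B=1/4$. The remaining jumps are collected in

$$J_\pm=\int|\ell|\,1_{\{\pm\Lambda\ell>1/4\}}\,d\Pi,\qquad m_\pm=EJ_\pm\le4\Lambda\sigma^2\le\sigma\sqrt L ,$$

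so that

$$\ell(\epsilon)=\Lambda^{-1}(\xi_1-\xi_2)+(J_+-m_+)-(J_--m_-). \tag{2.7}$$

The three summands are independent and centred. For a truncation level $T>0$ put

$$\mu_\pm=(m_\pm+T)^{-1}\,|\ell|\,1_{\{\pm\Lambda\ell>1/4\}}\,\nu .$$

Given an estimate $Q$, the iteration is

$$\begin{aligned}
r^{(0)}&=\big[(m_++T)S_{\mu_+}Q-m_+\big]-\big[(m_-+T)S_{\mu_-}Q-m_-\big],\\
r^{(j)}&=r^{(j-1)}+\Lambda^{-1}\omega_j'(0)\big(S_{\mu_{(\lambda_j,0)}}Q-S_{\mu_{(0,\lambda_j)}}Q\big),\qquad j=1,\dots,k,
\end{aligned} \tag{2.8}$$

and its output is $r_Q:=r^{(k)}$. By (2.4), each step blurs $Q$ a little further and compares the result with $Q$. No prior is estimated.

**Theorem 1** *For every $d$, every infinitely divisible $g$ with $E\ell(\epsilon)=0$ and $0<\sigma^2<\infty$, every prior $F$ and every probability measure $Q$,*

$$\mathrm{Reg}_F(r_Q)\le C\Big\{(\sigma^2L^3+T^2)\,H^2(P_F,Q)+\sigma^2L^3e^{-L}+E(|\ell(\epsilon)|-T)_+^2\Big\}.$$

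**Proof.** Write $H=H(P_F,Q)$. The polynomial $\lambda\mapsto V_k(\lambda,0)-V_k(0,\lambda)$ has degree at most $k$. It vanishes at zero, where its derivative is $E_F[\xi_1-\xi_2\mid Y]$. Hence

$$E_F[\xi_1-\xi_2\mid Y]=\sum_{j=1}^k\omega_j'(0)\big(V_k(\lambda_j,0)-V_k(0,\lambda_j)\big).$$

Proposition 2c and Lemma 1 give

$$\big\|r^{(k)}-r^{(0)}-\Lambda^{-1}E_F[\xi_1-\xi_2\mid Y]\big\|_F\le\frac{4k^2}{\Lambda}(6H+2e^{-L/2})\le C\sigma L^{3/2}(H+e^{-L/2}).$$

By (2.2), $(m_\pm+T)S_{\mu_\pm}P_F=\min\{m_\pm+T,\,E_F[J_\pm\mid Y]\}$. Proposition 1 and Jensen's inequality therefore yield

$$\big\|(m_\pm+T)S_{\mu_\pm}Q-E_F[J_\pm\mid Y]\big\|_F\le6(\sigma\sqrt L+T)H+\big(E(J_\pm-m_\pm-T)_+^2\big)^{1/2}.$$

By (2.7) we have $J_\pm-m_\pm=E[\pm\ell(\epsilon)\mid J_\pm]$. So the last expectation is at most $E(|\ell(\epsilon)|-T)_+^2$. Taking the conditional expectation of (2.7) given $Y$ and adding the three errors completes the proof. ■

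The choice $L=\lceil\ln(1/\delta)\rceil$ gives (1.2). The bound is affine in $H^2$, so it may also be averaged over a random $Q$. It further covers the customary approach, in which one fits a prior $G$ and uses its Bayes rule. Let $[r]_T$ denote $r$ truncated to $[-T,T]$.

**Corollary 1** *Under the assumptions of Theorem 1, let $F$ and $G$ be priors with $H^2(P_F,P_G)\le\delta\le e^{-3}$. Then*

$$\mathrm{Reg}_F([r_G]_T)\le C\big\{\sigma^2\delta\ln^3(1/\delta)+\delta T^2+E(|\ell(\epsilon)|-T)_+^2\big\}.$$

**Proof.** Take $Q=P_G$ and $L=\lceil\ln(1/\delta)\rceil$. If $|\psi|\le2T$, then $\|\psi\|_F\le\|\psi\|_G+2T\sqrt\delta$. We apply this to $\psi=[r_G]_T-[r_Q]_T$. Since truncation is a contraction,

$$\|[r_G]_T-r_F\|_F\le\|r_G-r_Q\|_G+2T\sqrt\delta+\|r_Q-r_F\|_F+\|[r_F]_T-r_F\|_F .$$

Theorem 1 bounds the first and third terms, and Jensen's inequality bounds the last. ■

## 3 Minimax results

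For $M\ge2$ we consider the minimax regret of the least favourable family of $M$ priors,

$$R_{n,M}(g):=\sup_{|\mathcal F|\le M}\ \inf_{\hat r}\ \sup_{F\in\mathcal F}E_F\,\mathrm{Reg}_F(\hat r).$$

The infimum is over all rules computed from $Y_1,\dots,Y_n$. In this section

$$\delta:=(\ln M)/n\le e^{-3},$$

which implies $n\ge14$. We begin with the upper bound. It also applies to infinite families, by taking for the $Q_i$ a Hellinger net.

**Theorem 2** *Let $g$ be as in Theorem 1, let $Q_1,\dots,Q_M$ be probability measures and let $T>0$. There is a rule $\hat r$ such that, for every prior $F$,*

$$E_F\,\mathrm{Reg}_F(\hat r)\le C\big(\sigma^2\ln^3(1/\delta)+T^2\big)\Big(\min_iH^2(P_F,Q_i)+\delta\Big)+C\,E(|\ell(\epsilon)|-T)_+^2 .$$

*In particular, $R_{n,M}(g)\le C\{\sigma^2\delta\ln^3(1/\delta)+\tau(\delta)\}$.*

**Proof.** By [2] there is an estimator $\hat Q$ with values in $\{Q_1,\dots,Q_M\}$ such that $EH^2(P,\hat Q)\le C(\min_iH^2(P,Q_i)+\delta)$, whatever the common law $P$ of the observations. Take $\hat r=r_{\hat Q}$ with $L=\lceil\ln(1/\delta)\rceil$ in Theorem 1. ■

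The lower bounds need three lemmas. For priors $F_+,F_-$ we write $P_\pm$ for the marginals, $p_\pm$ for their densities with respect to a common measure, and $r_\pm=r_{F_\pm}$. Pointwise minimization gives

$$D:=\inf_r\frac{\mathrm{Reg}_{F_+}(r)+\mathrm{Reg}_{F_-}(r)}2=\frac12\int(r_+-r_-)^2\frac{p_+p_-}{p_++p_-}\ \ge\ \frac14\int(r_+-r_-)^2\min(p_+,p_-). \tag{3.1}$$

The first lemma is a form of Assouad's argument.

**Lemma 2** *If $H^2(P_+,P_-)\le7\delta$, then $R_{n,M}(g)\ge cD$. If $H^2(F_+,F_-)\le7\delta$, the same bound holds even for rules which may also use $X_1,\dots,X_n$.*

**Proof.** Let $m=\lfloor\log_2M\rfloor\ge\frac12\ln M$ and $x\in\mathbb R^d$. For $\theta\in\{+,-\}^m$ let $F_\theta$ be the average over $i=1,\dots,m$ of $F_{\theta_i}$ shifted by $ix$. The risk $E(r(Y)-\ell(\epsilon))^2$ under $F_\theta$ is the average of the risks of $r(\cdot+ix)$ under $F_{\theta_i}$.

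Approximate $r_\pm$ in $L_2(P_\pm)$ by bounded functions $\psi_\pm$ of compact support, and consider the rule $\sum_i\psi_{\theta_i}(\cdot-ix)$. By dominated convergence, the Bayes risk of $F_\theta$ exceeds the average of the Bayes risks of the $F_{\theta_i}$ by at most $o(1)$ as $|x|\to\infty$. Hence, uniformly in $r$ and $\theta$,

$$\mathrm{Reg}_{F_\theta}(r)\ge\frac1m\sum_{i=1}^m\mathrm{Reg}_{F_{\theta_i}}\big(r(\cdot+ix)\big)-o(1). \tag{3.2}$$

If $\theta$ and $\theta'$ differ only in coordinate $i$, convexity gives $H^2(P_{F_\theta},P_{F_{\theta'}})\le7\delta/m\le14/n$. By (1.3) the two sample laws have a common part of mass at least $c$. The expectations of the $i$-th summand in (3.2) under these two laws thus have an average of at least $cD$. Now average over $\theta$ and let $|x|\to\infty$.

For the second claim, use the joint laws of $(X_j,Y_j)$. Their Hellinger distance equals that of the priors. ■

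The next lemma produces a label which is visible after $a$ random steps and almost invisible after one more.

**Lemma 3** *For each integer $a\ge1$ there is a probability measure $\zeta$ on $[0,1]$ with the following property. For every $\gamma>0$ there are probability measures $G_1,G_{-1}$ on $[0,1]$ such that*

a. *$G_1*\zeta^{*m}$ and $G_{-1}*\zeta^{*m}$ are mutually singular for $0\le m\le a$;*

b. *$\|(G_1-G_{-1})*\zeta^{*m}\|\le\gamma$ for $m>a$.*

**Proof.** Choose $\alpha\in(1/(a+1),1/a)$. Let $\zeta$ be the image, under a Brownian path, of the natural measure on a self-similar Cantor set of dimension $\alpha/2$, rescaled to lie in $[0,1]$. By Kahane's theorem ([12], Chapter 17), almost surely $|\Psi_\zeta(t)|=O(|t|^{-\alpha/2}\sqrt{\ln|t|})$. By the Hölder continuity of Brownian motion, the support of $\zeta$ almost surely has upper box dimension at most $\alpha$. Fix a path with both properties.

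For $m\le a$, the support of $\zeta^{*m}$ has upper box dimension at most $m\alpha<1$, so it is a Lebesgue null set. On the other hand $\Psi_\zeta^{a+1}\in L_2(\mathbb R)$, so $\zeta^{*(a+1)}$ has a density.

Let $G_{-1}$ be uniform on $[0,1]$, and let $G_1$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$. In part a, one measure is then singular and the other absolutely continuous. Part b holds for large $N$ because translation is continuous in $L_1(\mathbb R)$. ■

The third lemma approximately inverts a Poisson convolution on a half-line. The balance on a short arc which produces the cube root is familiar from [3] and from trace reconstruction [8], [14].

**Lemma 4** *Let $K\ge2$ be an integer and let $\rho=(\rho_j)$ be the Poisson weights with mean $K^3$. There are an integer $R$ with $1\le R\le e^{CK}$ and a real sequence $f$, supported in $[-R,R]$ and bounded by $e^{CK}$, such that $h=f*\rho$ satisfies*

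$$(h_0-1)^2+\sum_{m<0}h_m^2\le1/64 .$$

**Proof.** Put $b=1-K^{-2}$ and $N=4K^2$. For $|\theta|\le\pi$ let

$$\phi(\theta)=2b^Ne^{iN\theta/2}\,\mathcal T_N\big(\cos(\theta/2)/b\big).$$

This is a polynomial of degree $N$ in $e^{i\theta}$, with real coefficients and constant term one. Let $A=\{\theta:\cos(\theta/2)>b\}$. Outside $A$ we have $|\phi|\le2e^{-4}<1/16$. Everywhere, $|\phi|\le e^{8K}$ by (2.6).

Let $(f_j)$ be the Fourier coefficients of

$$\phi(\theta)\,1_A(\theta)\exp\{-K^3(e^{i\theta}-1)\}. \tag{3.3}$$

They are real, and $f*\rho$ is the coefficient sequence of $\phi1_A$. By Parseval's identity, its $\ell_2$-distance from the coefficient sequence of $\phi$ is at most $1/16$.

On $A$ we have $1-\cos\theta\le4K^{-2}$. So (3.3) is bounded by $e^{12K}$, and by Bernstein's inequality its derivative on $A$ is bounded by $(N+K^3)e^{12K}$. Its total variation is thus at most $e^{CK}$, which gives $|f_j|\le e^{CK}/(1+|j|)$. Deleting the terms with $|j|>R$, for a suitable $R\le e^{CK}$, changes $f*\rho$ by at most $1/16$ in $\ell_2$. ■

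Let $\ell$ be the first coordinate, and let $\mathcal G_d$ be the class of infinitely divisible laws on $\mathbb R^d$ with $E\ell(\epsilon)=0$, $\sigma>0$ and $Ee^{|\ell(\epsilon)|}\le4$.

**Theorem 3** *There are absolute constants $c,C,\delta_0>0$ such that, for all $d\ge1$ and all $n$ and $M\ge 2$ with $\delta=(\ln M)/n\le\delta_0$,*

$$c\,\delta\ln^3(1/\delta)\le\sup_{g\in\mathcal G_d}R_{n,M}(g)\le C\,\delta\ln^3(1/\delta).$$

**Proof.** On $\mathcal G_d$ we have $\sigma^2\le8$, and the choice $T=\ln(1/\delta)$ gives $\tau(\delta)\le C\delta\ln^2(1/\delta)$. The upper bound follows from Theorem 2. For the lower bound it suffices to take $d=1$.

*Construction.* Let $K=\lfloor c_0\ln(1/\delta)\rfloor$, take $\rho,R,f,h$ from Lemma 4, and set

$$a=R+2K^3,\qquad I=\{-a,\dots,R\},\qquad s=(\delta|I|)^{1/2}.$$

If $c_0$ and then $\delta_0$ are small enough, we have $K\ge2$ and $s|f_j|\le1/2$ for all $j$. Take $\zeta$ and $G_{\pm1}$ from Lemma 3 with $\gamma=\delta$.

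By a *step* we mean an independent copy of $1+S/(2a+2)$, where $S\sim\zeta$. The error is the sum of $N$ steps, where $N\sim\rho$. It is compound Poisson, and we centre and rescale it at the end.

Under $F_\pm$ we draw $(J,U)\in I\times\{-1,1\}$ with probabilities $(1\pm usf_j)/(2|I|)$. Then $X$ is the sum of $a+J$ steps and of $A/(2a+2)$, where $A\sim G_U$. With $W=J+N$ and $b=1_I*\rho$,

$$\Pr\nolimits_\pm(W=m,\,U=u)=\frac{b_m\pm ush_m}{2|I|},\qquad s|h_m|\le \frac{b_m}2. \tag{3.4}$$

We have $h_m=0$ for $m<-R$, and $1\ge b_m\ge\Pr(N\le2K^3)\ge1/2$ for $-R\le m\le0$.

The observation $Y$ contains $a+W$ steps. Its conditional law given $(J,N,U)$ depends only on $(W,U)$ and is the same under both priors. If $W\le0$, then $a+W\le Y\le a+W+\frac12$, whereas $Y\ge a+1$ if $W\ge1$. By Lemma 3a, $Y$ therefore determines $(W,U)$ on the event $\{W\le0\}$.

*Hellinger distance.* We have $(\sqrt{b+y}-\sqrt{b-y})^2\le2y^2/b$ for $|y|\le b$. So the event $\{W\le0\}$ contributes at most

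$$\frac{2s^2}{|I|}\sum_{-R\le m\le0}\frac{h_m^2}{b_m}\le6\delta$$

to $H^2(P_+,P_-)$. On $\{W\ge1\}$, the difference $P_+-P_-$ is a sum over $m\ge1$ of $sh_m/|I|$ times the difference of the conditional laws of $Y$ given $(m,1)$ and $(m,-1)$. These weights have absolute sum at most one, so Lemma 3b bounds the total variation by $\delta$. Hence $H^2(P_+,P_-)\le7\delta$.

*Separation.* Consider the event $\{W=0\}$. Given $(Y,J,N,U)$, the $a$ steps are exchangeable. Their common conditional mean is a function $\chi(Y)\ge1$ which is the same under both priors. Moreover, $N$ and $Y$ are independent given $(W,U)$. From $j\rho_j=K^3\rho_{j-1}$ and (3.4) we obtain

$$E_\pm[\epsilon\mid Y]=\chi(Y)\,E_\pm[N\mid W=0,U]=\chi(Y)\,K^3\,\frac{b_{-1}\pm Ush_{-1}}{b_0\pm Ush_0}.$$

Since $h_0\ge7/8$ and $|h_{-1}|\le1/8$, the two values differ by at least

$$2K^3s\,|h_0b_{-1}-h_{-1}b_0|\ge K^3s/2 .$$

By (3.4), the measure $P_+\wedge P_-$ gives this event mass at least $1/(4|I|)$. Thus (3.1) yields $D\ge K^6\delta/64$.

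Finally, centre the error and divide $X$ and $\epsilon$ by $2K^{3/2}$. The error then has jumps at most one and variance at most $1/2$, so $Ee^{|\epsilon|}\le2e^{1/2}<4$. The Hellinger distance is unchanged, and now $D\ge K^3\delta/256$. Lemma 2 completes the proof. ■

In Theorem 3 the least favourable error depends on $\delta$. For power tails, such as those of Student's laws with more than two degrees of freedom, the second term in (1.2) gives the exact order for each individual law.

**Theorem 4** *Let $g$ be infinitely divisible with $E\ell(\epsilon)=0$. Suppose that $c_1x^{-\beta}\le\Pr(|\ell(\epsilon)|>x)\le c_2x^{-\beta}$ for all $x\ge1$, where $\beta>2$ and $c_1,c_2>0$. Then, for $\delta=(\ln M)/n\le\delta_0$,*

$$c\,\delta^{1-2/\beta}\le R_{n,M}(g)\le C\,\delta^{1-2/\beta},$$

*where $c,C,\delta_0$ depend only on $\beta,c_1,c_2$. The lower bound remains true if $X_1,\dots,X_n$ are observed as well.*

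**Proof.** The choice $T=\delta^{-1/\beta}$ gives $\tau(\delta)\le C\delta^{1-2/\beta}$, and Theorem 2 gives the upper bound.

For the lower bound we first estimate the Lévy measure. For large $T$ let $\xi=\ell(Z)+\int_{|\ell|\le T}\ell\,d\tilde\Pi$. With $\lambda=(\ln T)/T$ we have $Ee^{\pm\lambda\xi}\le\exp(\lambda^2\sigma^2T/2)\le2$, and so $\Pr(|\xi|>(\beta+1)T)\le4T^{-\beta-1}$. If $\Pi$ has no point with $|\ell|>T$, then $|\ell(\epsilon)-\xi|\le\sigma^2/T\le T$. Hence

$$\nu(|\ell|>T)\ge c_1((\beta+2)T)^{-\beta}-4T^{-\beta-1}\ge2c_3T^{-\beta}$$

for some $c_3>0$ and all large $T$.

Define $T$ by $c_3T^{-\beta}=\delta$. Changing the sign of $\ell$ if necessary, we may assume $\nu(\ell>T)\ge\delta$. Let $\nu_0\le\nu$ be the multiple of $1_{\{\ell>T\}}\nu$ with mass $\delta$. Let $F_-$ be the point mass at zero and $F_+=(1-\delta)F_-+\nu_0$. Then $H^2(F_+,F_-)\le2\delta$.

Thin $\Pi$ to intensity $\nu_0$, and let $N_0$ be the number of retained points. By (2.2), $\nu_0*g$ has the density $\psi=E[N_0\mid\epsilon]$ with respect to $g$. Thus $dP_+/dP_-=1-\delta+\psi$. The posterior mean of $\ell(X)$ is zero under $F_-$ and at least $T\psi/(1-\delta+\psi)$ under $F_+$. By (3.1),

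$$D\ge\frac{T^2}2\int\Big(\frac{\psi}{2+\psi}\Big)^2dg\ge\frac{T^2}{18}\int\min(\psi,1)^2\,dg .$$

The set $A=\{\ell>T/2\}$ has $g(A)\le C\delta$. For small $\delta$,

$$\int_A\min(\psi,1)\,dg\ge(\nu_0*g)(A)-E(N_0-1)_+\ge\tfrac34\delta-\delta^2\ge\delta/2 .$$

The Cauchy–Schwarz inequality gives $\int\min(\psi,1)^2dg\ge c\delta$. So $D\ge c\,\delta T^2$, and Lemma 2 applies. ■

For these errors, then, contamination of the training sample changes $R_{n,M}$ by at most a constant factor.

## 4 Errors without moments

Now let $g$ be an arbitrary infinitely divisible law. We estimate the posterior characteristic function at a frequency $v$,

$$\varphi_F(y)=E_F[e^{i\ell(X)}\mid Y=y],\qquad\ell=\langle v,\cdot\rangle .$$

The jumps of the error matter only modulo $2\pi$, and this makes moment conditions unnecessary. Let $\bar\ell(x)\in(-\pi,\pi]$ be congruent to $\ell(x)$ modulo $2\pi$. For a parameter $\Lambda\ge1$ we use the construction preceding Proposition 2 with

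$$w=\Lambda v,\qquad u_1=\Lambda\max(\bar\ell,0),\qquad u_2=\Lambda\max(-\bar\ell,0),\qquad B=\pi\Lambda .$$

The functions $\ell$ and $\bar\ell$ agree near the origin, and $\nu$ is finite away from it. By (2.1) there is therefore a constant $\vartheta$, determined by $g$ and $v$, such that

$$\ell(\epsilon)\equiv\vartheta+\Lambda^{-1}(\xi_1-\xi_2)\pmod{2\pi}. \tag{4.1}$$

In place of (2.8) we set

$$\varphi_Q(y)=e^{i(\ell(y)-\vartheta)}\sum_{j,j'=0}^k\omega_j(-i/\Lambda)\,\omega_{j'}(i/\Lambda)\,\big(S_{\mu_{(\lambda_j,\lambda_{j'})}}Q\big)(y).$$

**Theorem 5** *Let $g$ be any infinitely divisible law on $\mathbb R^d$, and suppose that $|\Psi_g(v)|\ge\exp(-Le^{-17\Lambda})$, where $L\ge3$ and $\Lambda\ge1$. Then, for every prior $F$ and every probability measure $Q$,*

$$\|\varphi_Q-\varphi_F\|_F\le e^{32L/\sqrt\Lambda}\big(6H(P_F,Q)+3e^{-L/2}\big).$$

**Proof.** Since $1-\cos y\ge y^2/5$ for $|y|\le\pi$,

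$$\langle v,\Sigma v\rangle+\int\bar\ell^{\,2}d\nu\le5\Big(\tfrac12\langle v,\Sigma v\rangle+\int(1-\cos\ell)\,d\nu\Big)=5\ln\frac1{|\Psi_g(v)|}.$$

Also $80\Lambda^2e^{4\pi\Lambda}\le e^{17\Lambda}$ for $\Lambda\ge1$. Hence (2.3) holds.

By (4.1), $\varphi_F=e^{i(\ell-\vartheta)}V(-i/\Lambda,i/\Lambda)$. Replacing $V$ by $V_k$ costs at most $e^{-L}$, by Proposition 2b. The polynomial $V_k$ has degree at most $k$ in each variable, so it equals its interpolant on the nodes $(\lambda_j,\lambda_{j'})$. Proposition 2c bounds the error at each node. By Lemma 1, the interpolation weights have absolute sum at most $e^{4k/\sqrt\Lambda}$, and $k=8L$. ■

Take $L=\lceil\ln n\rceil$. Whenever $|\Psi_g(v)|\ge n^{-o(1)}$, we may let $\Lambda\to\infty$ and obtain

$$\|\varphi_Q-\varphi_F\|_F^2\le n^{o(1)}\big(H^2(P_F,Q)+n^{-1}\big). \tag{4.2}$$

This range of frequencies cannot be enlarged. Suppose that, for some $v\neq0$, a procedure satisfies $\|\varphi_Q-\varphi_F\|_F\le A(H(P_F,Q)+n^{-1/2})$ for all $F$ and $Q$. We may assume $|\varphi_Q|\le1$. Let $F_\pm$ have densities proportional to $1\pm\cos\ell$ on a growing cube. Then $\int\varphi_{F_\pm}dP_\pm=\Psi_{F_\pm}(v)\to\pm\frac12$. Up to $o(1)$ in total variation, $P_\pm$ has density proportional to $1\pm\mathrm{Re}(e^{i\ell}\overline{\Psi_g(v)})$ on the cube, so $\limsup H^2(P_+,P_-)\le2|\Psi_g(v)|^2$. Applying the assumed bound with $Q=P_-$ to both priors, and using (1.3), we get

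$$1\le\sqrt2\,(A+2)\,|\Psi_g(v)|+2An^{-1/2}.$$

Thus $A=n^{o(1)}$ forces $|\Psi_g(v)|\ge n^{-o(1)}$.

For bounded signals, Theorem 5 also yields the posterior mean. This covers Cauchy and all other stable errors.

**Corollary 2** *Fix an infinitely divisible law $g$, a functional $\ell$ and $R>0$. For each $n$ there is a map $Q\mapsto m_Q$ such that, uniformly over all $Q$ and all priors with $|\ell(X)|\le R$,*

$$\big\|m_Q-E_F[\ell(X)\mid Y]\big\|_F^2\le n^{o(1)}\big(H^2(P_F,Q)+n^{-1}\big).$$

**Proof.** On $[0,1]$, the function $\lambda\mapsto E_F[e^{i\lambda\ell(X)/R}\mid Y]$ differs from its Taylor polynomial of degree $k$ by at most $1/(k+1)!\le 1/n$. Its derivative at zero is $iR^{-1}E_F[\ell(X)\mid Y]$.

Let $\varphi_{Q,j}$ be the estimate at frequency $\lambda_jv/R$. Since $\Psi_g$ is continuous and has no zeros, (4.2) holds uniformly in $j$. By Lemma 1, the rule $m_Q=R\,\mathrm{Im}\sum_j\omega_j'(0)\varphi_{Q,j}$ loses only a further factor $2k^2R$ in norm. ■

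## 5 Finitely divisible errors

Call an error *$q$-divisible* if it is the sum of $q$ iid. terms. The case $q=2$ is the notion of [10]. No finite $q$ guarantees that the regret tends to zero with the Hellinger distance.

**Theorem 6** *For every $q\ge1$ there is a compactly supported $q$-divisible law $g$ on $\mathbb R^3$, with centred first coordinate $\ell$, such that*

$$R_{n,2}(g)\ge c\,\sigma^2/\sqrt q\qquad\text{for all }n .$$

**Proof.** Let $J$ be the smallest integer $\ge\sqrt q$ with the parity of $q$. Then $J\le q$. Apply Lemma 3 with $a=(q+J)/2$.

A step of the first kind is $(0,S,0)$ and a step of the second kind is $(1,0,S)$, where $S\sim\zeta$. The error is the sum of $q$ independent steps whose kinds are chosen by fair coins. Its first coordinate $N$ is binomial, with $\sigma^2=q/4$. Centring it does not affect what follows.

Let $U_1,U_2$ be independent fair signs and, given them, let $A_1\sim G_{U_1}$ and $A_2\sim G_{U_2}$ be independent. Under $F_\pm$, the signal is $(0,A_1,A_2)$ plus $J$ steps. These are all of the second kind if $U_1U_2=\pm1$, and all of the first kind otherwise.

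The observation contains $2a$ steps, and its first coordinate $W$ counts those of the second kind. On $\{W=m\}$, the signed measure $P_+-P_-$ equals

$$\tfrac14\big(\Pr(N=m-J)-\Pr(N=m)\big)\,\big[(G_1-G_{-1})*\zeta^{*(2a-m)}\big]\otimes\big[(G_1-G_{-1})*\zeta^{*m}\big].$$

For $m=a$ the coefficient vanishes, because $a-J=q-a$. For $m\ne a$, one of the two brackets has norm at most $\gamma$ by Lemma 3b. Hence $\|P_+-P_-\|\le\gamma$.

On $\{W=a\}$, the observation determines $U_1$ and $U_2$ by Lemma 3a. It therefore determines $N$, which equals $a$ under one prior and $a-J$ under the other. By (3.1) and Stirling's formula,

$$D\ge\tfrac14J^2\Pr(N=a)\ge c\sqrt q .$$

Finally, $R_{n,2}(g)\ge D\,\|P_+^n\wedge P_-^n\|$. The law $g$ does not depend on $\gamma$, so we may let $\gamma\to0$. ■

The errors used in Theorems 3 and 6 have no densities, but this is inessential if the error may depend on $n$ and $M$. Add to it an independent $N(0,s^2\mathrm{Id})$ vector. This preserves both kinds of divisibility and does not increase $H(P_+,P_-)$. The quantity $D$ is the Bayes risk of $(F_++F_-)/2$ minus the average of the Bayes risks of $F_+$ and $F_-$. Each of these risks converges to its original value as $s\to0$: it cannot decrease when noise is added, and the original posterior mean of the bounded variable $\ell(X)$ can be approximated by bounded continuous rules. Both lower bounds thus persist for errors with positive supersmooth densities.

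## 6 Examples

We close with two applications of Theorem 2 to nonparametric families. Constants may depend on the stated parameters.

First, let $d=1$, and let $g$ be centred and infinitely divisible with an exponential moment. Assume $|\Psi_g(t)|\le C\exp(-c|t|^\varkappa)$ for some $\varkappa>0$, as for the logistic law. Consider all priors with $Ee^{|X|}\le A$. For $B=C\ln n$, reducing $Y$ modulo $2B$ to $[-B,B)$ changes its law by at most $1/n$ in total variation. The reduced law has Fourier coefficients $(\Psi_F\Psi_g)(\pi j/B)$. It is determined up to $1/n$ in total variation by $(\ln n)^C$ of them, rounded to multiples of $n^{-2}$. By (1.3), the marginals have a net with squared Hellinger radius $C/n$ and $\ln M\le(\ln n)^C$. The minimax regret is therefore at most $(\ln n)^C/n$ for large $n$. By contrast, the rates in [10] for estimating the prior density under supersmooth errors are logarithmic.

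Second, let $d$ be arbitrary, and let the coordinates of $\epsilon$ be iid. standard double-exponential, logistic or normal. Their Fisher information is at most one, so $H(g,g(\cdot-x))\le|x|$ in every dimension. Consider all priors on a known set which, for each $t\in(0,1]$, can be covered by $(A/t)^s$ balls of radius $t$. Moving the prior mass to the centres changes the marginal by at most $t$ in Hellinger distance. The probability vectors on $N$ points have a Hellinger $t$-net with at most $(3/t)^N$ elements. With $t=n^{-1/(s+2)}$, Theorem 2 gives for each coordinate of $X$, and all large $n$, a regret of at most

$$C(A,s)\,n^{-2/(s+2)}\ln^4n,$$

independently of $d$.
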